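\documentclass[conference,letterpaper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lm}{Lemma}
\newtheorem{ex}{Example}

\begin{document}

\title{Bounded Affine Automorphism Blocks for Polar Codes at Capacity: An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Permutation decoding of polar codes draws on groups of block lower-triangular affine automorphisms. Ivanov and Urbanke showed that the diagonal blocks cannot grow with the length if the code is designed for successive cancellation decoding on a fixed binary memoryless symmetric channel $W$ with $0<I(W)<1$, at rate $I(W)$.

We give a short proof that, in this setting, the block sizes are bounded by a constant depending only on $W$. For any large block we exhibit two indices that differ by a permutation inside the block, exactly one of which is frozen. The proof needs only textbook inequalities for a single channel and a single polarization step. It uses neither the theory of partially symmetric codes nor finite-length scaling.
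\end{abstract}

\section{Introduction}
Polar codes \cite{arikan} achieve the capacity of binary memoryless symmetric (BMS) channels under successive cancellation (SC) decoding. At practical lengths a stronger decoder is needed. One option is to run several SC decoders in parallel, each on a copy of the received vector permuted by an automorphism of the code. The gain depends on which automorphisms are available.

The affine automorphisms were determined in the works of Bardet et al.~\cite{bardet}, Geiselhart et al.~\cite{geiselhart} and Li et al.~\cite{li}. They form a block lower-triangular group, and they can help the decoder only if some diagonal blocks are nontrivial. Ivanov and Urbanke \cite{iu} showed that, for a fixed BMS channel $W$ with $0<I(W)<1$, the blocks of Ar{\i}kan's polar codes of rate $I(W)$ cannot grow with the length.

Their proof, the only earlier one we know of, follows the symmetry down the SC recursion and estimates the rates of the constituent codes in two incompatible ways. One estimate comes from a theorem on partially symmetric codes \cite{partial}, made quantitative by a technique of Reeves and Pfister \cite{reeves}. The other appeals twice to the finite-length scaling theory of Hassani et al.~\cite{hassani}.

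In this paper, we prove the same theorem by comparing two synthetic channels. Start from an unpolarized channel. Applying $r$ plus transforms and then $r$ minus transforms makes it almost perfect when $r$ is large, while the opposite order makes it almost useless. A block of size $2r$ would force the code to treat the two outcomes alike, and a polar code of rate $I(W)$ does not. No constituent codes, derivatives or scaling exponents are involved, and the only analytic facts we quote are \eqref{eq:fano}--\eqref{eq:eic} below.

\section{Background}

\subsection{Channel transforms}
For a BMS channel $V$ with uniform input, let $I(V)$ be its capacity, $H(V)=1-I(V)$ its entropy and $P(V)\le 1/2$ its maximum-likelihood error probability. We measure how unpolarized $V$ is by
\[
g(V)=H(V)I(V)\le 1/4 .
\]
Let $h:[0,1/2]\to[0,1]$ be the binary entropy function, and define $\varphi$ on $[0,1]$ by
\[
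\varphi(h(p))=h(2p(1-p))-h(p).
\]
This function is continuous, and it is positive on $(0,1)$.

Ar{\i}kan's transform turns $V$ into two BMS channels $V^-$ and $V^+$. Put $\Delta=H(V^-)-H(V)$. Then
\begin{gather}
2P(V)\le H(V)\le h(P(V)),\label{eq:fano}\\
H(V^+)=H(V)-\Delta,\qquad I(V^-)=I(V)-\Delta,\label{eq:chain}\\
\varphi(H(V))\le \Delta\le g(V).\label{eq:eic}
\end{gather}
Here \eqref{eq:fano} is Fano's inequality with its usual converse, \eqref{eq:chain} is the chain rule, and \eqref{eq:eic} gives the extremes of information combining \cite[Theorem 4.141]{mct}. All three are recalled in \cite[Section I]{hassani}.

We note two consequences. First, since $0\le\Delta\le g(V)$, a transform at most doubles $H$ and at most doubles $I$. Second, there is an absolute constant $\delta\in(0,1/2)$ such that
\begin{equation}
\label{eq:ends}
\begin{aligned}
H(V)\le\delta\ &\Longrightarrow\ H(V^+)\le g(V)/400,\\
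I(V)\le\delta\ &\Longrightarrow\ I(V^-)\le g(V)/400.
\end{aligned}
\end{equation}
To see this, write $H(V)=h(p)$. As $p\to0$ we have $h(p)\sim p\log_2(1/p)$, so
\[
H(V^+)\le 2h(p)-h(2p(1-p))=o(h(p)).
\]
As $p\to1/2$ we have $1-h(p)\sim(1-2p)^2/(2\ln2)$, and replacing $p$ by $2p(1-p)$ squares $1-2p$, so
\[
I(V^-)\le 1-h(2p(1-p))=o(1-h(p)).
\]
In both cases the bound is $o(g(V))$, which gives \eqref{eq:ends}.

\subsection{Polar codes}
Let $n=2^m$. We index the rows of $\mathbf A_m=\left(\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right)^{\otimes m}$ by words $u\in\{-,+\}^m$, writing the binary digits $0,1$ of the row number as $-,+$, most significant first. Under SC decoding on $W$, bit $u$ sees the synthetic channel $W^u$, obtained by applying the letters of $u$ to $W$ from left to right. By \eqref{eq:chain},
\begin{equation}
\label{eq:total}
\sum_{u\in\{-,+\}^m}I(W^u)=2^mI(W).
\end{equation}
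The frozen set $\mathcal F$ of an $(n,k)$ polar code for $W$ consists of $n-k$ words with the largest error probabilities $P(W^u)$; ties may be broken arbitrarily. The other words are \emph{information words}, and their rows span the code.

We write $+^r$ and $-^r$ for runs of $r$ equal letters. A word, possibly empty, is \emph{alternating} if no two adjacent letters are equal.

\subsection{Automorphism groups}
An automorphism of a code is a permutation of its coordinates that maps the code to itself. Label the coordinates by their binary expansions $\mathbf x\in\mathbb F_2^m$. For positive integers $\mathbf s=(s_0,\dots,s_{l-1})$ with sum $m$, the group $BLTA(\mathbf s,m)$ consists of the permutations $\mathbf x\mapsto\mathbf A\mathbf x+\mathbf b$ in which $\mathbf A$ is invertible and block lower-triangular, with diagonal blocks of sizes $s_0,\dots,s_{l-1}$. When all $s_i=1$, this is the lower-triangular affine group $LTA(m)$.

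\section{Polar codes at capacity have bounded blocks}

\subsection{Known automorphisms}
Bardet et al.~\cite{bardet} placed polar codes in the class of decreasing monomial codes and showed that these are invariant under $LTA(m)$. Geiselhart et al.~\cite{geiselhart} enlarged the group to $BLTA(\mathbf s,m)$, with $\mathbf s$ depending on the code, and Li et al.~\cite{li} proved that such codes have no further affine automorphisms.

We need only the following easy link between blocks and the frozen set, familiar from \cite{geiselhart}. Each block occupies an interval of consecutive digit positions, whichever end the digits are numbered from, and $BLTA(\mathbf s,m)$ contains all permutations of these digits. As $\mathbf A_m$ is a Kronecker power, permuting the digits of the column index takes row $u$ to the row whose index has its letters permuted correspondingly. The rows are linearly independent, so a row lies in the code exactly when it is not frozen. Therefore:
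\begin{quote}
$(\ast)$ If a polar code is invariant under $BLTA(\mathbf s,m)$, then permuting the letters of an information word inside one block gives an information word.
\end{quote}

\subsection{The bound on the block sizes}

\begin{thm}[cf.\ {\cite[Theorem 1]{iu}}]
\label{thm:main}
Let $W$ be a BMS channel with $0<I(W)<1$. For each $m$, let $\mathcal C^m$ be a $(2^m,k_m)$ polar code for $W$ with $|k_m-2^mI(W)|\le1$. There is a constant $B$, depending only on $W$, such that whenever $\mathcal C^m$ is invariant under $BLTA(\mathbf s,m)$, every block has size $s_i\le B$.
\end{thm}

In particular, no block can grow with $m$, even along a subsequence. The condition on $k_m$ allows $2^mI(W)$ to be rounded either way. The condition $0<I(W)<1$ is implicit in \cite{iu} and is necessary, since codes of rate $0$ or $1$ are invariant under every permutation.

We first show that almost perfect channels are not frozen and almost useless ones are. We then produce one channel of each kind from the same letters. Throughout, $W$ and $\mathcal C^m$ are as in the theorem, and
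\[
G_m=\sum_{u\in\{-,+\}^m}g(W^u),\qquad
S_m=\sum_{u\in\{-,+\}^m}\sqrt{g(W^u)}.
\]
Tracking such sums is a standard method \cite{hassani,gx}, and the first bound below is the simplest case of the estimates in \cite{goli,hassani}. What matters here is the ratio of the two sums, which can be bounded without knowing how fast either one grows.

\begin{lm}
\label{lm:ratio}
There is a constant $K$, depending only on $W$, such that $G_m\ge(3/2)^mg(W)$ and $S_m\le KG_m$ for all $m\ge0$.
\end{lm}
\begin{proof}
For any BMS channel $V$, \eqref{eq:chain} gives
\begin{equation}
\label{eq:g}
g(V^-)+g(V^+)=2g(V)-2\Delta^2 .
\end{equation}
Since $\Delta^2\le g(V)^2\le g(V)/4$, we get $G_{m+1}\ge\frac32G_m$. Next,
\begin{equation}
\label{eq:drift}
\sqrt{g(V^-)}+\sqrt{g(V^+)}\le1.47\sqrt{g(V)}+\delta^{-2}g(V).
\end{equation}
Indeed, if $H(V)\le\delta$ or $I(V)\le\delta$, then one of $g(V^\pm)$ is at most $g(V)/400$ by \eqref{eq:ends}, the other is at most $2g(V)$ by \eqref{eq:g}, and $1/20+\sqrt2<1.47$. Otherwise $\delta^{-2}g(V)>1$, while the left side is at most $1$.

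Sum \eqref{eq:drift} over the channels $V=W^u$ and divide by $G_{m+1}\ge\frac32G_m>0$ to obtain
\[
S_{m+1}/G_{m+1}\le0.98\,S_m/G_m+\delta^{-2}.
\]
By induction, $K=\max\{S_0/G_0,\,50\delta^{-2}\}$ works.
\end{proof}

The next lemma is the only place where the rate is used.

\begin{lm}
\label{lm:threshold}
There are $\varepsilon>0$ and $m_0$, depending only on $W$, such that for $m\ge m_0$ every frozen word $u$ of $\mathcal C^m$ has $H(W^u)>\varepsilon$, and every information word $u$ has $I(W^u)>\varepsilon$.
\end{lm}
\begin{proof}
By Lemma~\ref{lm:ratio}, we can choose $m_0$ so that $G_m\ge2$ for $m\ge m_0$. For such $m$, put
\[
X=\sum_{u\notin\mathcal F}H(W^u),\qquad Y=\sum_{u\in\mathcal F}I(W^u).
\]
Then $X+Y\ge G_m$, and $X-Y=k_m-2^mI(W)\in[-1,1]$ by \eqref{eq:total}. So both $X$ and $Y$ are at least $(G_m-1)/2\ge G_m/4$.

Fix $\eta\in(0,1/2)$ with $K\sqrt{2\eta}<1/4$. A channel with $H\le\eta$ satisfies $H\le\sqrt{\eta H}\le\sqrt{2\eta g}$. If all information words had $H(W^u)\le\eta$, we would get $X\le\sqrt{2\eta}\,S_m<G_m/4$. Hence some information word $v$ has $H(W^v)>\eta$. The same argument for $Y$ gives a frozen word $w$ with $I(W^w)>\eta$.

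Now use the definition of $\mathcal F$ and \eqref{eq:fano}. For $u\in\mathcal F$,
\[
H(W^u)\ge2P(W^u)\ge2P(W^v)>2h^{-1}(\eta),
\]
and for $u\notin\mathcal F$,
\[
H(W^u)\le h(P(W^u))\le h(P(W^w))<h\bigl(\tfrac{1-\eta}{2}\bigr).
\]
Take $\varepsilon=\min\{2h^{-1}(\eta),\,1-h(\frac{1-\eta}{2})\}$.
\end{proof}

Moving a plus ahead of a minus is known never to hurt a synthetic channel \cite{bardet,schurch}. The last lemma shows that moving a long run takes the channel from one extreme to the other. As in \cite{arikan,at}, the reason is that on a good channel a plus gains much more than a minus loses.

\begin{lm}
\label{lm:words}
For all $\gamma\in(0,1/4]$ and $\varepsilon>0$ there is an integer $r\ge1$ such that, for every BMS channel $V$ with $g(V)\ge\gamma$ and every alternating word $c$,
\[
H\bigl(V^{+^r-^rc}\bigr)\le\varepsilon
\qquad\text{and}\qquad
I\bigl(V^{-^r+^rc}\bigr)\le\varepsilon .
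\]
\end{lm}
\begin{proof}
We have $H(V)\le1-\gamma$. A plus never raises the entropy, and while the entropy lies in $[\delta,1-\gamma]$ a plus lowers it by at least $\min_{[\delta,1-\gamma]}\varphi>0$. So $H(V^{+^t})\le\delta$ for some $t$ depending only on $\gamma$. By \eqref{eq:ends}, $H(V^{+^r})\le400^{t-r}$ for $r\ge t$. Take any $r\ge t$ so large that
\[
2^{r+1}400^{t-r}\le\min\{\delta,\varepsilon\}.
\]

Apply the letters of $-^rc$ to $V^{+^r}$ one at a time. Let $d$ be the number of minuses less the number of pluses among those applied so far. Since $c$ alternates, $d\le r+1$ throughout. By induction the entropy is always at most $2^d400^{t-r}$: this bound is at most $\delta$, so a further plus at least halves the entropy by \eqref{eq:ends}, and a further minus at most doubles it. The final entropy is therefore at most $\varepsilon$.

The same argument with $H\leftrightarrow I$ and $+\leftrightarrow-$, using the minimum of $\varphi$ on $[\gamma,1-\delta]$, gives the second inequality for all large $r$.
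\end{proof}

\begin{ex}
Let $V$ be the erasure channel with erasure probability $1/2$. Then $V^{+++---}$ has erasure probability $1-(1-2^{-8})^8\approx0.03$, whereas $V^{---+++}$ has erasure probability $(1-2^{-8})^8\approx0.97$. A code of length $64$ invariant under $BLTA((6),6)$ contains both of the corresponding rows or neither.
\end{ex}

\subsection{Proof of Theorem \ref{thm:main}}
Take $K$ from Lemma~\ref{lm:ratio} and note that $K\ge S_0/G_0\ge2$. Take $\varepsilon$ and $m_0$ from Lemma~\ref{lm:threshold}, and $r$ from Lemma~\ref{lm:words} with this $\varepsilon$ and $\gamma=K^{-2}$. Set $B=\max\{2r,m_0\}$, which depends only on $W$.

Suppose that $\mathcal C^m$ is invariant under $BLTA(\mathbf s,m)$ with some $s_i>B$. Then $m>m_0$. Let $\nu\ge0$ be the number of letter positions that precede this block, and let $a\in\{-,+\}^\nu$ maximize $g(W^a)$. Then
\[
G_\nu\le\sqrt{g(W^a)}\,S_\nu\le\sqrt{g(W^a)}\,KG_\nu ,
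\]
so $g(W^a)\ge\gamma$. Let $c$ be an alternating word of length $m-\nu-2r$, and consider
\[
u=a\,{+^r}\,{-^r}\,c,\qquad u'=a\,{-^r}\,{+^r}\,c .
\]
By Lemma~\ref{lm:words}, $H(W^u)\le\varepsilon$ and $I(W^{u'})\le\varepsilon$. By Lemma~\ref{lm:threshold}, $u$ is an information word and $u'$ is frozen. But $u'$ is obtained from $u$ by permuting letters inside the block, which contradicts $(\ast)$. \hfill$\square$

\section{Conclusion}
We have given an elementary proof of the theorem of Ivanov and Urbanke: for a fixed BMS channel with $0<I(W)<1$, polar codes of rate $I(W)$ are invariant under $BLTA(\mathbf s,m)$ only if the blocks have bounded size. The obstruction is explicit. For a suitable $r$ depending only on $W$ and all large $m$, exchanging two adjacent groups of $r$ index digits, at any position, takes some information word to a frozen one. We have made no attempt to optimize the bound.

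\end{document}
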